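\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cg}{\mathfrak{g}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\dst}{\rightsquigarrow}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\title{Sharp Statistical Limit Theorems in Phi-Divergence\\ Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For bounded losses, Blanchet and Shapiro found three types of asymptotic behavior of data driven phi-divergence DRO, depending on how fast the uncertainty radius vanishes. We determine what happens without boundedness. Assuming only the square integrability used for the non-robust problem, we expand the robust objective at every vanishing radius. The expansion gives a necessary and sufficient condition, of Lindeberg type, for the usual variance regularization formula. It also gives the exact range of radii on which the three types hold for all losses with $p$ moments. For the Kullback--Leibler divergence and $p>2$ this range is $O(n^{-2/p}\log^2 n)$. For regularly varying losses we find two further critical radii, with random limits built from Fr\'echet or stable variables. We treat both optimal values and optimal solutions, and allow constraints and nonsmooth losses.
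\end{abstract}

\section{Introduction}

The limit theory of Empirical Risk Minimization (ERM) requires only second moments of the loss (e.g., \cite{S91,vdV}). The parallel theory for distributionally robust optimization (DRO), due to Blanchet and Shapiro \cite{BS}, covers all vanishing uncertainty radii but requires bounded losses. This paper closes that gap for phi-divergence uncertainty sets.

We begin with the setting. Let $X_1,X_2,\dots$ be i.i.d.\ copies of a random vector $X$ with law $P_*$, and let $P_n$ be the empirical measure of the first $n$. We write $\E$ and $\E_n$ for expectations under $P_*$ and $P_n$. Given a compact set $\Theta\subset\R^m$ and a loss $l(x,\theta)$, put $l_\theta:=l(\cdot,\theta)$ and
\[
f(\theta):=\E l_\theta,\quad f_n(\theta):=\E_n l_\theta,\quad
\sigma^2(\theta):=\operatorname{Var}(l_\theta),\quad
\vartheta:=\min_\Theta f,\quad \Theta^*:=\operatorname*{arg\,min}_\Theta f .
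\]
Let $\phi:\R\to[0,\infty]$ be convex and lower semicontinuous, with $\phi(1)=0$ and $\phi=\infty$ on $(-\infty,0)$. We assume \emph{throughout} that, for some $\kappa\in(0,\infty)$,
\begin{equation}\label{quad}
\phi(1+u)=u^2/\kappa+o(u^2)\quad\text{as }u\to0 .
\end{equation}
This holds with $\kappa=2/\phi''(1)$ under the smoothness assumption of \cite{BS}. For positive radii $\delta_n\to0$, the DRO objective is
\[
\F_n(\theta):=\sup\big\{\E_Q l_\theta:\ Q\ll P_n,\ \E_n\phi(dQ/dP_n)\le\delta_n\big\},
\]
where $Q$ ranges over probability measures. Let $\bar\vartheta_n$ be its minimum over $\Theta$, and $\bar\theta_n$ a measurable minimizer.

Theorems 4.1 and 5.1 of \cite{BS} describe three cases. Robustification is negligible if $n\delta_n\to0$, adds a bias to the ERM limit if $n\delta_n\to\beta\in(0,\infty)$, and dominates the sampling error if $n\delta_n\to\infty$. All three rest on the expansion
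\begin{equation}\label{classical}
\F_n(\theta)=f_n(\theta)+\sqrt{\kappa\delta_n}\,\sigma(\theta)+o_p(\sqrt{\delta_n}),
\end{equation}
proved there for bounded losses. Blanchet and Shapiro point out that \eqref{classical} may fail for heavy tails and slowly vanishing radii. They do not determine when it fails, or what replaces it. Our results answer both questions.

First, Theorem \ref{th-exp} replaces \eqref{classical} by an expansion valid for every square integrable loss, every $\phi$ satisfying \eqref{quad}, and every $\delta_n\to0$. The adversary divides its budget between a linear tilt of the bulk of the sample and extra weight on the largest losses.

Second, \eqref{classical} holds at a given $\theta$ \emph{if and only if} a deterministic condition of Lindeberg type holds (Proposition \ref{pr-lind}). We deduce the three cases for unbounded losses, for values (Theorem \ref{th-val}) and for solutions (Theorem \ref{th-sol}). For each $p\ge2$ and each $\phi$, we characterize the radii for which the third case holds for all problems with $p$ moments (Theorem \ref{th-sharp}). In particular, when $n\delta_n\to\infty$, two moments suffice if and only if $\phi$ grows at least quadratically.

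Third, Theorems \ref{th-heavy} and \ref{th-heavysol} give the limits beyond this range for regularly varying losses. At a second critical radius the bias becomes random. At a third the optimal value ceases to be consistent, although $\delta_n\to0$. For the Kullback--Leibler (KL) divergence and Pareto tails of index $\alpha>2$, the three critical radii are of order
\[
n^{-1},\qquad n^{-2/\alpha}\log^2n,\qquad n^{-1/\alpha}\log n .
\]

Apart from \cite{BS}, the closest work is that of Duchi, Glynn and Namkoong \cite[Theorem 2]{DGN}, who prove \eqref{classical} under second moments when $\delta_n=\beta/n$; see also Lam \cite{Lam19}. Related expansions are known for a fixed reference measure with exponential moments \cite{Lam16} and for the $\chi^2$ divergence \cite{DN19}, and are applied to optimal solutions in \cite{LW}. At a fixed radius, the growth of $\phi$ is known to govern sample complexity \cite{DN21,Li} and worst case tails \cite{Deo}. Van Parys and Zwart \cite{VZ} allow vanishing radii and heavy tails, but study deviation probabilities for losses bounded above. We know of no earlier necessary and sufficient condition for \eqref{classical}, nor of limit laws for $\bar\vartheta_n$ and $\bar\theta_n$ at the further critical radii. We do not treat Wasserstein sets, for which compactness is relaxed in \cite{BDOW,BMS}.

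Section \ref{sec-erm} collects the facts we need about ERM. Section \ref{sec-gen} develops the general principles. Sections \ref{sec-val} and \ref{sec-sol} apply them to optimal values and to optimal solutions.

We write $\dst$ for weak convergence and $\E[Y;A]$ for $\E[Y\one_A]$. A function $Y$ of $x$ is identified with the vector $(Y(X_1),\dots,Y(X_n))$. For such vectors, $\sd_n(Y)$ is the empirical standard deviation and $|Y|_p$ is the unnormalized $\ell^p$ norm. The population standard deviation is $\sd(Y)$. ``Uniformly in $|Y|\le V$'' means uniformly over all $Y\in\R^n$ with $|Y_i|\le V(X_i)$ for every $i$. We set $1/0=\infty$, and use outer probability where needed.

\section{Statistics of ERM: Preliminaries}\label{sec-erm}

\subsection{Asymptotics of the Optimal Value}

The following is equivalent to Assumption 2.1 of \cite{BS}. We call $V$ an \emph{envelope} of the problem.

\begin{assumption}\label{as-env}
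There is a measurable $V\ge1$ with $\E V^2<\infty$ such that, for a.e.\ $x$ and all $\theta,\theta'\in\Theta$,
\[
|l(x,\theta)|\le V(x),\qquad |l(x,\theta)-l(x,\theta')|\le V(x)\|\theta-\theta'\| .
\]
\end{assumption}

Under this assumption $\sqrt n(f_n-f)\dst\cg$ in $C(\Theta)$, where $\cg$ is a centered Gaussian field with covariance $\operatorname{Cov}(l_\theta,l_{\theta'})$ \cite[Example 19.7]{vdV}. Also $\sd_n(l_\theta)\to\sigma(\theta)$ uniformly in $\theta$, almost surely, because these functions converge pointwise and have Lipschitz constant $(\E_nV^2)^{1/2}$. We use the following form of the Delta Theorem \cite{S91}.

\begin{proposition}\label{pr-delta}
Let $0<r_n\to0$, and let $h_n$ be random elements of $C(\Theta)$ with $(h_n-f)/r_n\dst h$ in $C(\Theta)$. Then $(\min_\Theta h_n-\vartheta)/r_n\dst\min_{\Theta^*}h$.
\end{proposition}

\subsection{Asymptotics of Optimal Solutions}

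Parts (i) and (ii) below are the deterministic conditions of \cite{BS,S93}. Part (iii) takes the place of the Lipschitz continuous gradients assumed in \cite{BS}. It admits, for instance, newsvendor and hinge losses when the data have a density.

\begin{assumption}\label{as-sol}
{\rm(i)} $\Theta^*=\{\theta^*\}$. There are $c>0$ and a neighborhood $\mathcal V$ of $\theta^*$ such that, for all $v$ near $0$, the function $f(\theta)+v^T\theta$ has a minimizer $\theta_*(v)\in\mathcal V$ over $\Theta$, and
\begin{equation}\label{growth}
f(\theta)+v^T(\theta-\theta_*(v))\ge f(\theta_*(v))+c\|\theta-\theta_*(v)\|^2,\qquad\theta\in\Theta\cap\mathcal V .
\end{equation}
{\rm(ii)} The map $\theta_*(\cdot)$ has a Hadamard directional derivative $\theta_*'(0,\cdot)$ at $0$.
{\rm(iii)} For a.e.\ $x$, $l(x,\cdot)$ is differentiable at $\theta^*$, and its gradient $\nabla l(x)$ there satisfies $\|\nabla l\|\le V$.
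\end{assumption}

Let $Z_n:=\E_n\nabla l-\E\nabla l$, so that $\sqrt nZ_n\dst Z\sim N(0,\operatorname{Cov}(\nabla l))$. Define
\[
e_\theta:=l_\theta-l_{\theta^*}-(\theta-\theta^*)^T\nabla l,\qquad
\omega_\eps:=\sup_{\theta\in\Theta,\ 0<\|\theta-\theta^*\|\le\eps}\frac{|e_\theta|}{\|\theta-\theta^*\|},
\]
with $\sup\emptyset=0$. Then $\omega_\eps\le2V$, and $\omega_\eps\downarrow0$ a.e.\ as $\eps\downarrow0$. The next estimate is a standard peeling argument (cf.\ \cite[Theorem 5.52 and Lemma 19.31]{vdV}).

\begin{proposition}\label{pr-peel}
Under Assumptions {\rm\ref{as-env}} and {\rm\ref{as-sol}},
\[
\sup_{\theta\in\Theta}\frac{|\E_ne_\theta-\E e_\theta|}{(n^{-1/2}+\|\theta-\theta^*\|)^2}=o_p(1).
\]
\end{proposition}

\begin{proof}
The functions $e_\theta/\eps$ with $\|\theta-\theta^*\|\le\eps$ are bounded by $\omega_\eps$ and are $2V$-Lipschitz in $(\theta-\theta^*)/\eps$. Their $L^2$ bracketing number at level $t$ is therefore at most $(1+C/t)^m$, with $C$ independent of $\eps$. The bracketing maximal inequality \cite[Corollary 19.35]{vdV} gives
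\[
\E\sup_{\|\theta-\theta^*\|\le\eps}|\E_ne_\theta-\E e_\theta|\le\frac{\eps J(\eps)}{\sqrt n},\qquad
J(\eps):=C'\int_0^{(\E\omega_\eps^2)^{1/2}}\!\!\sqrt{1+m\log(1+C/t)}\,dt .
\]
Here $J$ is bounded and $J(0+)=0$. Split $\Theta$ at the distances $2^jn^{-1/2}$, $j\ge0$, from $\theta^*$. The supremum in the statement then has expectation at most $4\sum_{j\ge0}2^{-j}J(2^jn^{-1/2})$, which tends to zero.
\end{proof}

\section{Statistics of DRO: General Principles for Unbounded Losses}\label{sec-gen}

Writing $dQ/dP_n=1+U$, we have $\F_n(\theta)=f_n(\theta)+R_n(l_\theta)$, where
\[
R_n(Y):=\max\{\E_n[UY]:\ U\in\R^n,\ \E_nU=0,\ \E_n\phi(1+U)\le\delta_n\}.
\]
(By Jensen's inequality, unequal weights on tied observations gain nothing.) The functional $R_n$ is finite, nonnegative, sublinear, and unchanged by adding a constant to $Y$.

Convexity and \eqref{quad} give a constant $c_0\in(0,1]$ such that
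\begin{equation}\label{low}
\phi(1+u)\ge c_0\min\{u^2,|u|\},\qquad u\in\R .
\end{equation}
Let $\psi(x):=\sup_u\{xu-\phi(1+u)\}\in[0,\infty]$. For $x\ge0$ the supremum may be taken over $u\ge0$, so $\psi$ is nondecreasing there. For $|x|\le c_0$ it may be taken over $|u|\le|x|/c_0$, by \eqref{low}. Hence
\begin{equation}\label{psi}
\psi(x)\le x^2/(4c_0)\ \text{ for }|x|\le c_0,\qquad \psi(x)=\kappa x^2/4+o(x^2)\ \text{ as }x\to0 .
\end{equation}
For the KL divergence, $\kappa=2$ and $\psi(x)=e^x-1-x$.

\subsection{DRO Asymptotics of the Objective}

Let $K_n:=\delta_n^{-1/4}$ and $Y^\sharp:=Y\one\{Y>K_n\}$. The gain from spending a fraction $s$ of the budget on the large losses is
\[
T_n(Y,s):=\sup\{\E_n[UY^\sharp]:\ U\ge0,\ \E_n\phi(1+U)\le s\delta_n\}.
\]
Spending the rest on the bulk of the sample, and optimizing over $s$, leads to
\[
S_n(Y):=\sup_{0\le s\le1}\Big\{\sqrt{\kappa(1-s)\delta_n}\,\sd_n(Y)+T_n(Y,s)\Big\}.
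\]
We will often use that $\gamma_n:=\E_n[V^2;V>K_n]\to0$ almost surely when $\E V^2<\infty$. This follows from the Strong Law applied at each fixed truncation level.

\begin{theorem}\label{th-exp}
Suppose that $\E V^2<\infty$. Then, almost surely and uniformly in $|Y|\le V$,
\begin{equation}\label{expansion}
R_n(Y)=(1+o(1))\,S_n(Y)+o(\sqrt{\delta_n}).
\end{equation}
In particular, in the same sense,
\begin{equation}\label{lower}
R_n(Y)\ge\sqrt{\kappa\delta_n}\,\sd_n(Y)-o(\sqrt{\delta_n}).
\end{equation}
\end{theorem}

\begin{proof}
Fix a sample path on which $\E_nV^2$ is bounded and $\gamma_n\to0$. Write $\delta=\delta_n$ and $K=K_n$. All error terms below are uniform in $Y$, $U$ and $s$.

Let $A:=\{|Y|>K\}$ and $\pi:=\E_n\one_A\le\gamma_n/K^2=o(1)$. Let $\mu$ be the average of $Y$ over $A^c$, so that $|\mu|\le K$ and $\mu=O(1)$. Put $\bar Y:=(Y-\mu)\one_{A^c}$ and $\bar\sigma:=(\E_n\bar Y^2)^{1/2}$. Then $\E_n\bar Y=0$ and $|\bar Y|\le2K$. Also
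\begin{equation}\label{tailsmall}
\E_n[(Y-\mu)^2;A]\le2\gamma_n+2\mu^2\pi=o(1),
\end{equation}
and so $\bar\sigma=\sd_n(Y)+o(1)$.

\emph{Upper bound.} Let $U$ be feasible for $R_n(Y)$, and define $s$ by $s\delta=\E_n[\phi(1+U);A]$. Since $\E_nU=0$,
\[
\E_n[UY]=\E_n[U\bar Y]+\E_n[U(Y-\mu);A].
\]
For $\lambda\ge\delta^{-3/8}$ we have $|\bar Y|/\lambda\le2\delta^{1/8}$. The definition of $\psi$ and \eqref{psi} thus give
\[
\E_n[U\bar Y]\le\lambda(1-s)\delta+\lambda\E_n\psi(\bar Y/\lambda)
\le\lambda(1-s)\delta+(1+o(1))\frac{\kappa\bar\sigma^2}{4\lambda}.
\]
For $a,b\ge0$ we have $\inf_{\lambda\ge\lambda_0}(a\lambda+b/\lambda)\le2\sqrt{ab}+a\lambda_0$. Therefore
\[
\E_n[U\bar Y]\le\sqrt{\kappa(1-s)\delta}\,\sd_n(Y)+o(\sqrt\delta).
\]
On $A$ we have $U(Y-\mu)\le U_-|Y-\mu|+(1+|\mu|/K)U_+Y^\sharp$. Since $U_-\le1$, \eqref{low} gives $\E_nU_-^2\le\delta/c_0$. By Cauchy--Schwarz and \eqref{tailsmall}, the first term contributes $o(\sqrt\delta)$. The second contributes at most $(1+o(1))T_n(Y,s)$, because $U_+\one_A$ is feasible for $T_n(Y,s)$. This proves the upper bound.

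\emph{Lower bound.} Fix $s$, and let $U$ be feasible for $T_n(Y,s)$. We may assume that $U$ vanishes where $Y^\sharp=0$. Separating $\{U\le1\}$ from $\{U>1\}$ and using \eqref{low}, we get
\[
0\le\nu:=\E_nU\le\sqrt{\pi\delta/c_0}+\delta/c_0=o(\sqrt\delta).
\]
Define
\[
\tilde U:=U+b\bar Y-\frac{\nu}{1-\pi}\one_{A^c},\qquad b:=\frac{\sqrt{\kappa(1-s)\delta}}{\bar\sigma+\delta^{1/8}} .
\]
Then $\E_n\tilde U=0$, $\tilde U=U$ on $A$, and $\tilde U=O(\delta^{1/8})$ on $A^c$. By \eqref{quad},
\[
\E_n\phi(1+\tilde U)\le s\delta+\frac{1+o(1)}{\kappa}\Big(b^2\bar\sigma^2+\frac{\nu^2}{1-\pi}\Big)\le(1+o(1))\delta .
\]
By convexity, a multiple $(1-o(1))\tilde U$ is feasible for $R_n(Y)$. Finally,
\[
\E_n[\tilde UY]=\E_n[\tilde U(Y-\mu)]=\E_n[UY^\sharp]-\mu\nu+b\bar\sigma^2,
\]
and $b\bar\sigma^2\ge\sqrt{\kappa(1-s)\delta}\,(\bar\sigma-\delta^{1/8})$. Taking suprema over $U$ and $s$ completes the proof of \eqref{expansion}. The choice $s=0$ gives \eqref{lower}.
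\end{proof}

The bulk is handled above by a linear tilt and a dual bound, as in \cite[Proposition 4.1]{BS}. The new feature is the term $T_n$. To decide when it matters, define for $t>0$
\[
G_n(Y,t):=\delta_n^{-1}\E_n\psi\big(t\sqrt{\delta_n}\,Y^\sharp\big),
\]
and, for a fixed function $Y$ of $x$, the deterministic quantity
\begin{equation}\label{Lambda}
\Lambda_n(Y,t):=\E\Big[\min\big\{n,\ \delta_n^{-1}\psi\big(t\sqrt{\delta_n}\,Y\big)\big\};\ Y>K_n\Big].
\end{equation}

\begin{proposition}\label{pr-lind}
{\rm(i)} Let $\E V^2<\infty$. Let $Y^{(n)}\in\R^n$ be random vectors with $|Y^{(n)}|\le V$ and $\sd_n(Y^{(n)})\to\sigma_0$ in probability, where $\sigma_0\ge0$ is a constant. Then $R_n(Y^{(n)})/\sqrt{\delta_n}\to\sqrt\kappa\,\sigma_0$ in probability if and only if $G_n(Y^{(n)},t)=o_p(1)$ for all $0<t<2/(\sqrt\kappa\,\sigma_0)$.

{\rm(ii)} For a fixed function $Y$, $G_n(Y,t)=o_p(1)$ if and only if $\Lambda_n(Y,t)\to0$.

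Consequently, if $\E l_\theta^2<\infty$, then \eqref{classical} holds at $\theta$ if and only if
\begin{equation}\label{lind}
\Lambda_n(l_\theta,t)\to0\quad\text{for all }0<t<\frac{2}{\sqrt\kappa\,\sigma(\theta)} .
\end{equation}
\end{proposition}

\begin{proof}
We first compare $T_n$ with $G_n$. For any $Y\in\R^n$, the definition of $\psi$ gives
\begin{equation}\label{TG1}
T_n(Y,s)\le\sqrt{\delta_n}\,\big(s+G_n(Y,t)\big)/t .
\end{equation}
In the other direction, for $0<\eps<1$,
\begin{equation}\label{TG2}
G_n(Y,t)>\eps\quad\Longrightarrow\quad T_n(Y,\eps)\ge\sqrt{\delta_n}\,\eps/t .
\end{equation}
Indeed, if $G_n(Y,t)>\eps$, there is $U\ge0$ such that $z:=\E_n\phi(1+U)/\delta_n$ is finite and $t\sqrt{\delta_n}\,\E_n[UY^\sharp]\ge(z+\eps)\delta_n$. By convexity $\eps U/(z+\eps)$ is feasible for $T_n(Y,\eps)$, which proves \eqref{TG2}.

(i) By Theorem \ref{th-exp} we may replace $R_n$ by $S_n$. Put $a:=\sqrt\kappa\,\sigma_0$ and let $t<2/a$. If $G_n(Y^{(n)},t)=o_p(1)$, then \eqref{TG1} and $\sqrt{1-s}\le1-s/2$ give
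\[
a-o_p(1)\le S_n(Y^{(n)})/\sqrt{\delta_n}\le a+(1/t-a/2)+o_p(1).
\]
Letting $t\uparrow2/a$ proves sufficiency. Conversely, on the event $\{G_n(Y^{(n)},t)>\eps\}$, \eqref{TG2} gives
\[
S_n(Y^{(n)})/\sqrt{\delta_n}\ge a\sqrt{1-\eps}+\eps/t-o_p(1).
\]
Since $1/t>a/2$, the constant on the right exceeds $a$ for all small $\eps$. So if $S_n(Y^{(n)})/\sqrt{\delta_n}\to a$ in probability, the probability of this event tends to zero.

(ii) $G_n(Y,t)$ is a sum of $n$ independent copies of $\xi_n:=\psi(t\sqrt{\delta_n}Y^\sharp)/(n\delta_n)\in[0,\infty]$. It is $o_p(1)$ if and only if $(\E e^{-\xi_n})^n\to1$, that is, $n\E[1-e^{-\xi_n}]\to0$. This is equivalent to $n\E\min\{1,\xi_n\}\to0$, and $n\E\min\{1,\xi_n\}=\Lambda_n(Y,t)$.
\end{proof}

Condition \eqref{lind} involves only the upper tail and the variance of the loss. Because of the truncation at $n$, it can hold even when the DRO value centered at $P_*$ is infinite for every positive radius.

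The uniform version of the condition is
\begin{equation}\label{lindV}
\Lambda_n(V,t)\to0\quad\text{for all }t>0 .
\end{equation}
To relate it to moments, define for $p\ge2$
\[
B_n(p):=\delta_n^{p/2-1}\sup_{x\ge1}\frac{\min\{n\delta_n,\psi(x)\}}{x^p}.
\]

\begin{proposition}\label{pr-unif}
Let $\E V^2<\infty$. If \eqref{lindV} holds, then for each $C>0$, uniformly in $|Y|\le CV$,
\begin{equation}\label{unif}
R_n(Y)=\sqrt{\kappa\delta_n}\,\sd_n(Y)+o_p(\sqrt{\delta_n}).
\end{equation}
Condition \eqref{lindV} holds if $\E V^p<\infty$ and $\sup_nB_n(p)<\infty$ for some $p\ge2$. In particular, it holds if $\delta_n=O(1/n)$.
\end{proposition}

\begin{proof}
By homogeneity we may take $C=1$. By \eqref{TG1} and Proposition \ref{pr-lind}(ii),
\[
T_n(Y,s)\le T_n(V,1)\le\sqrt{\delta_n}\,(1+o_p(1))/t
\]
for every $t>0$. Thus $T_n(V,1)=o_p(\sqrt{\delta_n})$, and \eqref{unif} follows from Theorem \ref{th-exp}.

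For $x>c_0$ we have
\[
\min\{n\delta_n,\psi(x)\}\le\min\{n\delta_n,\psi(x/c_0)\}\le\delta_n^{1-p/2}B_n(p)(x/c_0)^p .
\]
Together with \eqref{psi}, this gives
\[
\Lambda_n(V,t)\le\frac{t^2}{4c_0}\E[V^2;V>K_n]+B_n(p)(t/c_0)^p\,\E[V^p;V>K_n]\to0 .
\]
The last claim follows from $B_n(2)\le n\delta_n$.
\end{proof}

\subsection{DRO Asymptotics of the Optimal Solutions}

The principle for solutions in \cite[Theorem 3.2]{BS} assumes an expansion of $\nabla\F_n$. Here $\F_n$ need not be differentiable. We use instead that convergence of convex functions controls their directional derivatives (cf.\ \cite[Theorem 24.5]{Rock}). Given $r_n>0$, define a random convex function on the closed unit ball $\mathbb B\subset\R^m$ by
\[
\Phi_n(h):=R_n(l_{\theta^*}+h^T\nabla l)/r_n .
\]

\begin{theorem}\label{th-gensol}
Suppose that Assumptions {\rm\ref{as-env}} and {\rm\ref{as-sol}} hold, that $r_n\to0$, and that $n^{-1/2}=O(r_n)$. Suppose that $\Phi_n\dst\Phi$ in $C(\mathbb B)$, where $\Phi$ is almost surely differentiable at $0$, and that
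\begin{equation}\label{rem}
\lim_{\eps\downarrow0}\limsup_{n\to\infty}\Pr\Big(\sup_{|Y|\le\omega_\eps}R_n(Y)>\eta r_n\Big)=0\quad\text{for all }\eta>0 .
\end{equation}
Then there are random vectors $D_n\dst\nabla\Phi(0)$ such that
\begin{equation}\label{rep}
\bar\theta_n=\theta_*(Z_n+r_nD_n)+o_p(r_n).
\end{equation}
\end{theorem}

\begin{proof}
We have $f_n(\bar\theta_n)\le\F_n(\bar\theta_n)\le f_n(\theta^*)+r_n\Phi_n(0)=\vartheta+o_p(1)$. Hence $\bar\theta_n\to\theta^*$ in probability. Choose numbers $\eps_n\to0$ with $r_n=o(\eps_n)$ and $\Pr(\|\bar\theta_n-\theta^*\|\le\eps_n)\to1$.

Let $D_n$ be the vector of right partial derivatives of $\Phi_n$ at $0$. For $\|h\|=1$ and $0<t\le\eta\le1$, convexity gives
\[
\frac{\Phi_n(0)-\Phi_n(-\eta h)}{\eta}\le\frac{\Phi_n(th)-\Phi_n(0)}{t}\le\frac{\Phi_n(\eta h)-\Phi_n(0)}{\eta}.
\]
Pass to a Skorokhod representation in which $\Phi_n\to\Phi$ uniformly, almost surely. As $n\to\infty$ and then $\eta\downarrow0$, both outer terms tend to $h^T\nabla\Phi(0)$, uniformly in $h$. It follows that $D_n\dst\nabla\Phi(0)$ and
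\[
\sup_{0<\|h\|\le\eps_n}|\Phi_n(h)-\Phi_n(0)-h^TD_n|/\|h\|=o_p(1).
\]
By sublinearity and \eqref{rem}, uniformly in $\|\theta-\theta^*\|\le\eps_n$,
\[
|R_n(l_\theta)-r_n\Phi_n(\theta-\theta^*)|\le\max\{R_n(e_\theta),R_n(-e_\theta)\}=o_p(r_n)\|\theta-\theta^*\| .
\]
Put $v_n:=Z_n+r_nD_n=O_p(r_n)$. The last two displays and Proposition \ref{pr-peel} give, uniformly on the same set,
\begin{equation}\label{local}
\F_n(\theta)-\F_n(\theta^*)=f(\theta)-f(\theta^*)+v_n^T(\theta-\theta^*)+o_p(1)\,(r_n+\|\theta-\theta^*\|)^2 .
\end{equation}

The remaining inequalities hold with probability tending to one. The left side of \eqref{local} is nonpositive at $\bar\theta_n$. So \eqref{growth} with $v=0$ shows that $d_n:=\|\bar\theta_n-\theta^*\|$ satisfies $cd_n^2\le\|v_n\|d_n+o_p(1)(r_n+d_n)^2$. Thus $d_n=O_p(r_n)$. Similarly, $\tilde\theta_n:=\theta_*(v_n)$ satisfies $\|\tilde\theta_n-\theta^*\|\le\|v_n\|/c$. Now apply \eqref{growth} with $v=v_n$, and \eqref{local} at both points:
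\[
c\|\bar\theta_n-\tilde\theta_n\|^2\le\F_n(\bar\theta_n)-\F_n(\tilde\theta_n)+o_p(r_n^2)\le o_p(r_n^2).
\]
This is \eqref{rep}.
\end{proof}

\section{The Principles in Action: Optimal Values}\label{sec-val}

\subsection{The Exact Range of the Three Cases}

\begin{theorem}\label{th-val}
Suppose that Assumption {\rm\ref{as-env}} holds, and let $\theta^\circ$ minimize $\sigma$ over $\Theta^*$.

\noindent{\rm(a)} If $n\delta_n\to0$, then $\sqrt n(\bar\vartheta_n-\vartheta)\dst\min_{\Theta^*}\cg$.

\noindent{\rm(b)} If $n\delta_n\to\beta\in(0,\infty)$, then $\sqrt n(\bar\vartheta_n-\vartheta)\dst\min_{\Theta^*}\{\cg+\sqrt{\kappa\beta}\,\sigma\}$.

\noindent{\rm(c)} If $n\delta_n\to\infty$ and \eqref{lind} holds at the single point $\theta^\circ$, then
\begin{equation}\label{casec}
\delta_n^{-1/2}(\bar\vartheta_n-\vartheta)\dst\sqrt\kappa\,\min_{\Theta^*}\sigma .
\end{equation}
Conversely, suppose that $n\delta_n\to\infty$, that $\theta^\circ$ is the only minimizer of $\sigma$ over $\Theta^*$, and that for some constant $C$, a.e.,
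\begin{equation}\label{dom}
|l_\theta-l_{\theta^\circ}|\le C(1+|l_{\theta^\circ}|)\|\theta-\theta^\circ\|\quad\text{for all }\theta\in\Theta .
\end{equation}
Then \eqref{casec} holds only if \eqref{lind} holds at $\theta^\circ$.
\end{theorem}

\begin{proof}
In cases (a) and (b), Proposition \ref{pr-unif} gives \eqref{classical} uniformly in $\theta$, and Proposition \ref{pr-delta} applies.

In case (c), $\sup|f_n-f|=o_p(\sqrt{\delta_n})$. By \eqref{lower} and Proposition \ref{pr-delta},
\[
\bar\vartheta_n\ge\min_\Theta\{f+\sqrt{\kappa\delta_n}\,\sigma\}-o_p(\sqrt{\delta_n})
=\vartheta+\sqrt{\kappa\delta_n}\,\sigma(\theta^\circ)-o_p(\sqrt{\delta_n}).
\]
The matching upper bound follows from $\bar\vartheta_n\le\F_n(\theta^\circ)$ and Proposition \ref{pr-lind}.

For the converse, \eqref{casec} says that
\[
[f(\bar\theta_n)-\vartheta]+R_n(l_{\bar\theta_n})=\sqrt{\kappa\delta_n}\,\sigma(\theta^\circ)+o_p(\sqrt{\delta_n}).
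\]
Both terms on the left are nonnegative. Hence $f(\bar\theta_n)=\vartheta+o_p(1)$ and, by \eqref{lower}, $\sigma(\bar\theta_n)\le\sigma(\theta^\circ)+o_p(1)$. Compactness and uniqueness give $\bar\theta_n\to\theta^\circ$ in probability. Using \eqref{lower} again, $R_n(l_{\bar\theta_n})/\sqrt{\delta_n}\to\sqrt\kappa\,\sigma(\theta^\circ)$ in probability.

Fix $0<t<t'<2/(\sqrt\kappa\,\sigma(\theta^\circ))$. Proposition \ref{pr-lind}(i) gives $G_n(l_{\bar\theta_n},t')=o_p(1)$. By \eqref{dom}, with probability tending to one, $l_{\bar\theta_n}\ge(t/t')l_{\theta^\circ}$ at every observation with $l_{\theta^\circ}\ge1$. On this event, the observations with $l_{\theta^\circ}>(t'/t)K_n$ contribute at most $G_n(l_{\bar\theta_n},t')$ to $G_n(l_{\theta^\circ},t)$. For large $n$ the others contribute at most $t^2\gamma_n/(4c_0)$, by \eqref{psi}. So $G_n(l_{\theta^\circ},t)=o_p(1)$, and Proposition \ref{pr-lind}(ii) gives \eqref{lind}.
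\end{proof}

For a bounded loss, $\Lambda_n(l_\theta,t)=0$ for all large $n$. Theorem \ref{th-val} therefore contains \cite[Theorem 4.1]{BS}, and it does not require $\sigma>0$. For three times differentiable $\phi$, cases (a) and (b) also follow from \cite{DGN}; the new part is (c) with its converse. Condition \eqref{dom} holds, for example, for losses with a bounded Lipschitz modulus and for least squares with bounded covariates.

The criterion locates the transition with its exact constant.

\begin{example}\rm
Consider the KL divergence. Suppose that $Y=l_{\theta^\circ}$ has the Weibull tail $P_*(Y>y)=\exp(-y^a)$, $y\ge0$, with $0<a<1$. Let $\delta_n=b(\log n)^{2-2/a}$ and $y_n=(\log n)^{1/a}$.

If $t\sqrt b>1$, then $\psi(t\sqrt{\delta_n}y_n)\ge n$ for large $n$, so $\Lambda_n(Y,t)\ge nP_*(Y>y_n)=1$. If $t\sqrt b<1$, choose $\eta>1$ with $\rho:=t\sqrt b\,\eta^{1-a}<1$. Then $t\sqrt{\delta_n}\,y\le\rho y^a$ for $0\le y\le\eta y_n$. Since $\psi(x)\le x^2e^x$ for $x\ge0$,
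\[
\Lambda_n(Y,t)\le t^2\E[Y^2e^{\rho Y^a};Y>K_n]+n^{1-\eta^a}\to0 .
\]
Hence \eqref{lind} holds at $\theta^\circ$ if and only if $b\le\sigma^2(\theta^\circ)/2$. In particular, finite moments of all orders do not guarantee \eqref{casec}.\hfill$\square$
\end{example}

For classes of problems we obtain equivalences without \eqref{dom} or uniqueness.

\begin{theorem}\label{th-sharp}
Suppose that $n\delta_n\to\infty$.

\noindent{\rm(i)} Fix $P_*$ and $V\ge1$ with $\E V^2<\infty$. Then \eqref{casec} holds for every problem that has a constant multiple of $V$ as an envelope if and only if \eqref{lindV} holds.

\noindent{\rm(ii)} Fix $p\ge2$. Then \eqref{casec} holds for every $P_*$ and every problem that has an envelope in $L^p(P_*)$ if and only if $\sup_nB_n(p)<\infty$.
\end{theorem}

\begin{proof}
Both sufficiency claims follow from Propositions \ref{pr-unif} and \ref{pr-delta}.

For necessity in (i), suppose that $\Lambda_n(V,t)\not\to0$. Then $V$ is not essentially bounded. For large $b$, the function $Y:=V\one\{V>b\}$ has $0<\sd(Y)<2/(\sqrt\kappa\,t)$, and $\Lambda_n(Y,t)=\Lambda_n(V,t)$ for large $n$. Put
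\[
\zeta_n:=\E_nY-\E Y+R_n(Y)=R_n(Y)+o_p(\sqrt{\delta_n}).
\]
By Proposition \ref{pr-lind}, $\zeta_n/\sqrt{\delta_n}$ does not converge in probability to $\sqrt\kappa\,\sd(Y)$. Consider the problem
\begin{equation}\label{counter}
\Theta=[-\tfrac12,\tfrac12],\qquad l_\theta=\theta^2/2+(1+\theta)(Y-\E Y).
\end{equation}
Here $\theta^*=0$, $\vartheta=0$, $\sigma(\theta)=(1+\theta)\sd(Y)$ and $\F_n(\theta)=\theta^2/2+(1+\theta)\zeta_n$. So $\bar\vartheta_n$ is a strictly increasing function of $\zeta_n$, equal to $\zeta_n-\zeta_n^2/2$ when $|\zeta_n|\le1/2$. Hence \eqref{casec} fails.

For necessity in (ii), suppose that $B_n(p)$ is unbounded. Choose $n_1<n_2<\cdots$ and $x_j\ge1$ such that $\delta_{n_j}<1$ and
\[
\min\{n_j\delta_{n_j},\psi(x_j)\}\ge2^j\delta_{n_j}^{1-p/2}x_j^p .
\]
Put $y_j:=x_j/\sqrt{\delta_{n_j}}$, so that $y_j>K_{n_j}>1$. Let the law of $V$ place mass $2^{-j}y_j^{-p}$ at $y_j$ for each $j\ge1$, and the remaining mass at $1$. Then $\E V^p\le2$, while $\Lambda_{n_j}(V,1)\ge1$ for every $j$. Now apply (i).
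\end{proof}

We make part (ii) explicit, still assuming $n\delta_n\to\infty$. For $p=2$, $B_n(2)$ tends to $\sup_{x\ge1}\psi(x)/x^2$. By conjugacy, this is finite if and only if $\liminf_{t\to\infty}\phi(t)/t^2>0$. So for every other $\phi$, including KL, the second moment result of \cite{DGN} extends to no sequence with $n\delta_n\to\infty$.

For $p>2$, write $N=n\delta_n$. If $\phi$ grows linearly, then $\psi$ is eventually infinite and the supremum in $B_n(p)$ is of order $N$. For KL it is of order $N/\log^pN$. If $\phi(t)\asymp t^k$ with $k>1$ and $q:=k/(k-1)>p$, then $\psi(x)\asymp x^q$ and it is of order $N^{1-p/q}$. If $\psi(x)=O(x^p)$, it is bounded. This gives the following necessary and sufficient conditions under $p>2$ moments.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Growth of $\phi(t)$ as $t\to\infty$ & Condition on the radius\\
\hline
linear (empirical likelihood, Hellinger) & $\delta_n=O(n^{-2/p})$\\
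KL & $\delta_n=O(n^{-2/p}\log^2n)$\\
$\asymp t^k$, with $1<k<p/(p-1)$ & $\delta_n=O\big(n^{-(1/p-1/q)/(1/2-1/q)}\big)$\\
at least of order $t^{p/(p-1)}$ & none\\
\hline
\end{tabular}
\end{center}

\subsection{Beyond the Three Cases}

We now identify the limits when the large losses matter. Recall that $g$ is regularly varying with index $\rho$ if $g(ty)/g(y)\to t^\rho$ as $y\to\infty$, for each $t>0$.

\begin{assumption}\label{as-rv}
{\rm(i)} The function $\phi$ is finite on $[1,\infty)$ and regularly varying with index $k\in[1,2)$. Put $q:=k/(k-1)\in(2,\infty]$.
{\rm(ii)} The tail $P_*(V>y)$ is regularly varying with index $-\alpha$, where $2<\alpha<q$.
{\rm(iii)} $n\delta_n\to\infty$.
\end{assumption}

The KL, empirical likelihood and Hellinger divergences have $k=1$, so for them every $\alpha>2$ is allowed. Define positive numbers $a_n$, $w_n$ and $\tau_n$ by
\[
nP_*(V>a_n)\to1,\qquad\phi(1+w_n)=n\delta_n,\qquad\tau_n:=a_nw_n/n .
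\]
Spending the whole budget on one observation adds mass $w_n/n$ to it. Thus $\tau_n$ is the scale of the gain from the largest loss. For $a,b\in\R$, let
\begin{equation}\label{H}
H(a,b):=\max_{0\le s\le1}\{a\sqrt{1-s}+b\,s^{1/k}\}.
\end{equation}
This function is positively homogeneous and $1$-Lipschitz in each argument. For $a,b\ge0$ we have $H(a,0)=a$ and $H(0,b)=b$. If $k=1$, then
\begin{equation}\label{H1}
H(a,b)=\begin{cases}a,&0\le b\le a/2,\\ b+a^2/(4b),&0\le a/2<b.\end{cases}
\end{equation}

From now on fix $p\in(\alpha,q)$, and read $p/q$ as $0$ if $q=\infty$. For each $C>0$ we have $nP_*(V>Ca_n)\to C^{-\alpha}$. Karamata's theorem \cite[Theorem 1.5.11]{BGT} gives $n\E[V^p;V\le Ca_n]=O(a_n^p)$. Hence
\begin{equation}\label{Vp}
|V|_q\le|V|_p=O_p(a_n).
\end{equation}

\begin{proposition}\label{pr-rv}
Under Assumption {\rm\ref{as-rv}}, for each $C>0$ and uniformly in $|Y|\le CV$,
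\[
R_n(Y)=H\Big(\sqrt{\kappa\delta_n}\,\sd_n(Y),\ \frac{w_n}{n}|Y_+|_q\Big)+o_p(\sqrt{\delta_n}+\tau_n).
\]
\end{proposition}

\begin{proof}
By homogeneity take $C=1$. Let $g_n(u):=\phi(1+w_nu)/\phi(1+w_n)$. Substituting $U=w_nu$,
\[
T_n(Y,s)=\frac{w_n}{n}\sup\Big\{\sum_iu_iY_i^\sharp:\ u\in[0,1]^n,\ \sum_ig_n(u_i)\le s\Big\}.
\]
Let $p':=p/(p-1)>k$, and fix $k'\in(k,p')$ and $\eps\in(0,1)$. Since $w_n\to\infty$, the uniform convergence theorem and Potter's bound \cite[Theorems 1.5.2 and 1.5.6]{BGT} give
\[
g_n(u)/u^k\to1\ \text{ uniformly on }[\eps,1],\qquad g_n(u)\ge c_1u^{k'}\ \text{ on }[1/w_n,1],
\]
for a constant $c_1>0$.

Take a feasible $u$ and divide its coordinates into three groups. Those with $u_i<1/w_n$ contribute at most $\sqrt{\delta_n\gamma_n/c_0}$, by \eqref{low} and Cauchy--Schwarz. Those with $1/w_n\le u_i<\eps$ satisfy $\sum u_i^{p'}\le\eps^{p'-k'}/c_1$. By H\"older's inequality they contribute at most $(\eps^{p'-k'}/c_1)^{1/p'}(w_n/n)|V|_p$. The rest satisfy $\sum u_i^k\le(1+o(1))s$, and contribute at most $(1+o(1))s^{1/k}(w_n/n)|Y^\sharp|_q$.

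Conversely, take $u\ge0$ with $\sum u_i^k\le s$ and $\sum u_iY_i^\sharp=s^{1/k}|Y^\sharp|_q$. Setting its coordinates below $\eps$ to zero lowers the last sum by at most $\eps^{1-k/p'}|V|_p$. The resulting vector has $\sum g_n(u_i)\le(1+o(1))s$. By convexity it becomes feasible after multiplication by $1-o(1)$.

Let $n\to\infty$ and then $\eps\downarrow0$. By \eqref{Vp}, uniformly in $Y$ and $s$,
\[
T_n(Y,s)=s^{1/k}\frac{w_n}{n}|Y^\sharp|_q+o_p(\sqrt{\delta_n}+\tau_n).
\]
We may replace $Y^\sharp$ by $Y_+$ here. Indeed, $w_n/n\le\delta_n/c_0$ for large $n$ by \eqref{low}, so $w_nK_n/n=o(\sqrt{\delta_n})$ and
\[
\frac{w_n}{n}|Y_+-Y^\sharp|_q\le\Big(\frac{w_nK_n}{n}\Big)^{1-p/q}\Big(\frac{w_n|V|_p}{n}\Big)^{p/q}=o_p(\sqrt{\delta_n}+\tau_n).
\]
This proves the claimed expansion for $S_n$. In particular $S_n(Y)=O_p(\sqrt{\delta_n}+\tau_n)$ uniformly, so Theorem \ref{th-exp} transfers the expansion to $R_n$.
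\end{proof}

The limit of the second argument of $H$ comes from the classical Poisson representation of extremes \cite{LWZ,Res}. We include the short argument. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$.

\begin{proposition}\label{pr-evt}
Suppose that Assumption {\rm\ref{as-rv}} holds. Let $I\subset\R^m$ be compact, and let $\xi(X,\cdot)$ be a random element of $C(I)$ bounded by $CV(X)$. Suppose that the law of $\xi(X,\cdot)/V(X)$ given $V(X)>y$ converges weakly in $C(I)$ as $y\to\infty$. Let $W_1,W_2,\dots$ be i.i.d.\ with the limit law, independent of $(\Gamma_j)$. Then, in $C(I)$,
\begin{equation}\label{M}
a_n^{-1}|\xi(\cdot,\theta)_+|_q\ \dst\ M(\theta):=\Big|\big(\Gamma_j^{-1/\alpha}W_j(\theta)_+\big)_{j\ge1}\Big|_q .
\end{equation}
\end{proposition}

\begin{proof}
Keep only the observations with $V>\eps a_n$. Their number converges in law to a Poisson variable with mean $\eps^{-\alpha}$. Given this number, the functions $\xi(X_i,\cdot)/a_n$ are i.i.d. For $t\ge1$ and a continuity set $A$ of the law of $W_1$,
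\[
P_*(V>ty,\ \xi/V\in A\mid V>y)\to t^{-\alpha}\Pr(W_1\in A).
\]
So each of these functions converges in law to $\eps\Pi W_1$, where $\Pr(\Pi>t)=t^{-\alpha}$ for $t\ge1$ and $\Pi$ is independent of $W_1$. The resulting collection has the law of $\{\Gamma_j^{-1/\alpha}W_j:\Gamma_j^{-1/\alpha}>\eps\}$. This proves \eqref{M} with both sides truncated.

On the left, truncation causes a uniform error of at most $C\eps^{1-p/q}(|V|_p/a_n)^{p/q}$, which is controlled by \eqref{Vp}. On the right, the error tends to zero almost surely as $\eps\downarrow0$, because $|W_j|\le C$, $\Gamma_j\sim j$ and $q>\alpha$.
\end{proof}

\begin{theorem}\label{th-heavy}
Suppose that Assumptions {\rm\ref{as-env}} and {\rm\ref{as-rv}} hold, and that the law of $l(X,\cdot)/V(X)$ given $V(X)>y$ converges weakly in $C(\Theta)$ as $y\to\infty$. Let $M$ be the corresponding field \eqref{M}.

\noindent{\rm(d)} If $\tau_n/\sqrt{\delta_n}\to\beta\in[0,\infty)$, then
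\[
\delta_n^{-1/2}(\bar\vartheta_n-\vartheta)\dst\min_{\theta\in\Theta^*}H\big(\sqrt\kappa\,\sigma(\theta),\beta M(\theta)\big).
\]
{\rm(e)} If $\tau_n/\sqrt{\delta_n}\to\infty$ and $\tau_n\to0$, then $\tau_n^{-1}(\bar\vartheta_n-\vartheta)\dst\min_{\Theta^*}M$.

\noindent{\rm(f)} If $\tau_n\to\beta\in(0,\infty)$, then $\bar\vartheta_n\dst\min_\Theta\{f+\beta M\}$.

\noindent{\rm(g)} If $\tau_n\to\infty$, then $\tau_n^{-1}\bar\vartheta_n\dst\min_\Theta M$.
\end{theorem}

\begin{proof}
Put $M_n(\theta):=|(l_\theta)_+|_q/a_n$. Then $M_n\dst M$ by Proposition \ref{pr-evt}. Since $n\delta_n\to\infty$, Proposition \ref{pr-rv} gives, uniformly on $\Theta$,
\[
\F_n=f+H\big(\sqrt{\kappa\delta_n}\,\sigma,\ \tau_nM_n\big)+o_p(\sqrt{\delta_n}+\tau_n).
\]
Hence $(\F_n-f)/\sqrt{\delta_n}\dst H(\sqrt\kappa\,\sigma,\beta M)$ in case (d), and $(\F_n-f)/\tau_n\dst M$ in the other cases. Proposition \ref{pr-delta} gives (d) and (e). Continuity of the minimum on $C(\Theta)$ gives (f) and (g).
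\end{proof}

To interpret these limits, suppose that $\Theta^*=\{\theta^*\}$ and $\Pr(W_1(\theta^*)>0)>0$. For $k=1$, $M(\theta^*)$ has the Fr\'echet distribution function $\exp(-y^{-\alpha}\E[W_1(\theta^*)_+^\alpha])$. For $k>1$, $M(\theta^*)^q$ is positive stable with index $\alpha/q$. In either case the limit in (f) exceeds $\vartheta$ almost surely, so consistency is lost.

For $k=1$ and $\beta>0$, \eqref{H1} shows that the limit in (d) is a mixture. It equals the constant $\sqrt\kappa\,\sigma(\theta^*)$ of \cite{BS} with probability strictly between zero and one, and is larger otherwise. For KL, $\tau_n\sim a_n\delta_n/\log(n\delta_n)$, which gives the critical radii stated in the Introduction.

\section{The Principles in Action: Optimal Solutions}\label{sec-sol}

In this section we suppose that Assumptions \ref{as-env} and \ref{as-sol} hold and that $\sigma(\theta^*)>0$. The function $\varsigma(h):=\sd(l_{\theta^*}+h^T\nabla l)$ is then differentiable at $0$, with gradient
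\[
\nabla\sigma(\theta^*):=\operatorname{Cov}(l_{\theta^*},\nabla l)/\sigma(\theta^*).
\]
By the Strong Law, $\sd_n(l_{\theta^*}+h^T\nabla l)\to\varsigma(h)$ uniformly on $\mathbb B$, almost surely.

\subsection{The Exact Range of the Three Cases}

\begin{theorem}\label{th-sol}
Under the assumptions of this section, the following hold.

\noindent{\rm(A)} If $n\delta_n\to0$, then $\sqrt n(\bar\theta_n-\theta^*)\dst\theta_*'(0,Z)$.

\noindent{\rm(B)} If $n\delta_n\to\beta\in(0,\infty)$, then $\sqrt n(\bar\theta_n-\theta^*)\dst\theta_*'\big(0,Z+\sqrt{\kappa\beta}\,\nabla\sigma(\theta^*)\big)$.

\noindent{\rm(C)} If $n\delta_n\to\infty$ and \eqref{lindV} holds, then
\begin{equation}\label{caseC}
\delta_n^{-1/2}(\bar\theta_n-\theta^*)\dst\theta_*'\big(0,\sqrt\kappa\,\nabla\sigma(\theta^*)\big).
\end{equation}
Moreover, among problems satisfying the assumptions of this section, both equivalences of Theorem {\rm\ref{th-sharp}} hold with \eqref{caseC} in place of \eqref{casec}.
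\end{theorem}

\begin{proof}
Take $r_n=n^{-1/2}$ in (A) and (B), and $r_n=\sqrt{\delta_n}$ in (C). Let $b:=\lim\sqrt{\delta_n}/r_n$. In all three cases \eqref{unif} holds. It gives $\Phi_n\dst b\sqrt\kappa\,\varsigma$, and
\[
\sup_{|Y|\le\omega_\eps}R_n(Y)/r_n\le b\sqrt\kappa\,(\E\omega_\eps^2)^{1/2}+o_p(1).
\]
So \eqref{rem} holds by dominated convergence. Theorem \ref{th-gensol} yields \eqref{rep} with $D_n\to b\sqrt\kappa\,\nabla\sigma(\theta^*)$ in probability. The finite dimensional Delta Theorem gives the three limits.

The argument used \eqref{lindV} only through \eqref{unif}, so Proposition \ref{pr-unif} gives sufficiency in both equivalences. For necessity, note that problem \eqref{counter} satisfies the assumptions of this section, with $\theta_*(v)=-v$ and $\nabla\sigma(0)=\sd(Y)$. Its DRO solution is the projection of $-\zeta_n$ onto $[-\frac12,\frac12]$. So \eqref{caseC} would imply $\zeta_n/\sqrt{\delta_n}\to\sqrt\kappa\,\sd(Y)$ in probability, which was ruled out in the proof of Theorem \ref{th-sharp}.
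\end{proof}

These are the three limits of \cite[Theorem 5.1]{BS}, now without boundedness or Lipschitz gradients. The table in Section \ref{sec-val} applies to solutions unchanged.

\subsection{Beyond the Three Cases}

When the largest losses matter, so do their gradients.

\begin{assumption}\label{as-grad}
{\rm(i)} The law of $(l_{\theta^*},\nabla l)/V$ given $V>y$ converges weakly, as $y\to\infty$, to that of a pair $(W,W')$ with $\Pr(W>0)>0$.
{\rm(ii)} For every $\eta>0$, $\lim_{\eps\downarrow0}\limsup_nnP_*(\omega_\eps>\eta a_n)=0$.
\end{assumption}

Under Assumption \ref{as-rv}, part (ii) holds if $\omega_\eps\le\eps V$, as for losses with $V$-Lipschitz gradients on a convex set. It also holds if $\omega_\eps$ is bounded, as for the newsvendor loss.

Let $(W_j,W_j')$ be i.i.d.\ copies of $(W,W')$, independent of $(\Gamma_j)$. Put
\[
M_0:=\big|\big(\Gamma_j^{-1/\alpha}(W_j)_+\big)_{j\ge1}\big|_q,\qquad
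M':=\begin{cases}
\Gamma_{j_*}^{-1/\alpha}W_{j_*}',&k=1,\\[2pt]
M_0^{1-q}\sum_j\Gamma_j^{-q/\alpha}(W_j)_+^{q-1}W_j',&k>1,
\end{cases}
\]
where $j_*$ maximizes $\Gamma_j^{-1/\alpha}W_j$. Almost surely $M_0>0$. The index $j_*$ exists because $\Gamma_j\to\infty$, and it is almost surely unique because the ratios $\Gamma_i/\Gamma_j$, $i\ne j$, have no atoms.

\begin{theorem}\label{th-heavysol}
Suppose, in addition to the assumptions of this section, that Assumptions {\rm\ref{as-rv}} and {\rm\ref{as-grad}} hold.

\noindent{\rm(D)} If $\tau_n/\sqrt{\delta_n}\to\beta\in[0,\infty)$, then
\[
\delta_n^{-1/2}(\bar\theta_n-\theta^*)\dst\theta_*'\Big(0,\ \sqrt{\kappa(1-s_*)}\,\nabla\sigma(\theta^*)+\beta s_*^{1/k}M'\Big),
\]
where $s_*$ is the unique maximizer in \eqref{H} for $(a,b)=(\sqrt\kappa\,\sigma(\theta^*),\beta M_0)$.

\noindent{\rm(E)} If $\tau_n/\sqrt{\delta_n}\to\infty$ and $\tau_n\to0$, then $\tau_n^{-1}(\bar\theta_n-\theta^*)\dst\theta_*'(0,M')$.
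\end{theorem}

\begin{proof}
Take $r_n=\sqrt{\delta_n}$ in (D) and $r_n=\tau_n$ in (E). Apply Propositions \ref{pr-rv} and \ref{pr-evt} to $l_{\theta^*}+h^T\nabla l$, $h\in\mathbb B$. They give $\Phi_n\dst H(\sqrt\kappa\,\varsigma,\beta\tilde M)$ in (D) and $\Phi_n\dst\tilde M$ in (E), where
\[
\tilde M(h):=\big|\big(\Gamma_j^{-1/\alpha}(W_j+h^TW_j')_+\big)_{j\ge1}\big|_q .
\]
Almost surely, $\tilde M$ is differentiable at $0$ with gradient $M'$. For $k=1$, this is because $j_*$ remains the maximizing index for small $h$. For $k>1$, the series $\tilde M^q$ can be differentiated termwise, since the pairs $(W_j,W_j')$ are bounded and $\sum_j\Gamma_j^{-q/\alpha}<\infty$.

For $a>0$ and $b\ge0$, the maximand in \eqref{H} is strictly concave in $s$. So its maximizer $s_*$ is unique, and by Danskin's theorem $H$ is differentiable at $(a,b)$ with gradient $(\sqrt{1-s_*},s_*^{1/k})$. By the chain rule, in both cases the limit $\Phi$ is differentiable at $0$, and $\nabla\Phi(0)$ is the direction appearing in the statement.

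It remains to check \eqref{rem}. By Proposition \ref{pr-rv} and $\omega_\eps\le2V$,
\[
\sup_{|Y|\le\omega_\eps}R_n(Y)\le\sqrt{\kappa\delta_n}\,(\E_n\omega_\eps^2)^{1/2}
+\tau_n\Big(\frac{|\omega_\eps|_\infty}{a_n}\Big)^{1-p/q}\Big(\frac{2|V|_p}{a_n}\Big)^{p/q}+o_p(r_n).
\]
Thus \eqref{rem} follows from $\E\omega_\eps^2\to0$, Assumption \ref{as-grad}(ii) and \eqref{Vp}. Since $Z_n=o_p(r_n)$, Theorem \ref{th-gensol} and the Delta Theorem complete the proof.
\end{proof}

\begin{example}\rm
Consider KL-DRO for the portfolio loss $l(x,\theta)=\|\theta\|^2/2-\theta^Tx$ on a polytope $\Theta$. Suppose that $P_*(\|X\|>y)\sim y^{-\alpha}$ with $\alpha>2$. Suppose also that $X/\|X\|$, given $\|X\|>y$, converges in law to a vector $A$ with $\Pr(A^T\theta^*<0)>0$.

Here $\theta_*(v)$ is the projection of $\E X-v$ onto $\Theta$, which is piecewise affine, and $\omega_\eps\le\eps/2$. All the assumptions on the problem hold with $V=C(1+\|x\|)$ for large $C$, and $(W,W')=-(A^T\theta^*,A)/C$.

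For $n^{-1}\ll\delta_n\ll n^{-2/\alpha}\log^2n$, the solution has the deterministic bias \eqref{caseC}. For $n^{-2/\alpha}\log^2n\ll\delta_n\ll n^{-1/\alpha}\log n$, case (E) applies. The scale of the error is then $\delta_nn^{1/\alpha}/\log n$, and its limit is determined by the single observation with the largest loss.\hfill$\square$
\end{example}

\end{document}
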